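\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Real}{\mathbf R}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\Fb}{\mathbf F}

\begin{document}
\begin{center}
{\bf \large The Gentlest Ascent Dynamics as a Riccati Equation:\\
A Short Proof of the Stability Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A short proof is given of the theorem of E and Zhou that the linearly stable fixed points of the gentlest ascent dynamics correspond to index-1 saddle points. The two direction vectors are combined into one matrix, which obeys a Riccati equation. It is then seen that stability of the position variable forces stability of the directions. The proof covers non-gradient systems, uses no basis of eigenvectors, and allows complex and repeated eigenvalues. A matrix version for saddle points of any index is also discussed.
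\end{abstract}

\section{The gentlest ascent dynamics}

Let $\Fb$ be a vector field on $\Real^n$ with Jacobian $J=J(\xb)=\nabla\Fb(\xb)$, and consider
\begin{equation}\label{flow}
\dot\xb=\Fb(\xb).
\end{equation}
We call a matrix \emph{stable} if all its eigenvalues have negative real part, and a fixed point \emph{linearly stable} if the Jacobian there is stable. A fixed point is an \emph{index-$k$ saddle point} if $k$ eigenvalues of the Jacobian have positive real part and the other $n-k$ have negative real part. Eigenvalues are always counted with algebraic multiplicity.

To turn the index-1 saddle points of \eqref{flow} into attractors, E and Zhou \cite{EZ} introduced the \emph{gentlest ascent dynamics} (GAD):
\begin{subequations}\label{GAD}
\begin{align}
\dot\xb&=\Fb(\xb)-2\frac{(\Fb(\xb),\wb)}{(\wb,\vb)}\,\vb,\label{GADx}\\
\dot\vb&=J\vb-\alpha\vb, & \alpha&=(\vb,J\vb),\label{GADv}\\
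\dot\wb&=J^T\wb-\beta\wb, & \beta&=2(\wb,J\vb)-\alpha.\label{GADw}
\end{align}
\end{subequations}
A triple $(\xb,\vb,\wb)$ is \emph{normalized} if $(\vb,\vb)=(\wb,\vb)=1$. For such a triple the right side of \eqref{GADx} is $R\,\Fb(\xb)$, where
\[
R=I-2\vb\wb^T
\]
is the oblique reflection that reverses $\vb$ and fixes the hyperplane $\wb^\perp$. Our plan is to follow $R$ instead of following $\vb$ and $\wb$ separately.

The stability theorem of \cite{EZ} assumes that $J$ has $n$ distinct real eigenvalues at the fixed point. Its proof computes the $3n\times3n$ Jacobian of \eqref{GAD} and constructs a full set of eigenvectors for each of three diagonal blocks. Gu and Zhou \cite{GZ} make a similar computation for a variant with one direction vector. Yin, Yu and Zhang \cite{YYZ} treat a variant with an orthonormal frame. They triangularize the blocks in a Schur basis, which allows repeated stable eigenvalues, and they remark that complex ones can be handled similarly. A version of the theorem for \eqref{GAD} with distinct complex eigenvalues is stated in \cite{Wu}.

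The work closest to ours is that of Su, Wang, Zhang, Zhao and Zheng \cite{Su}. For gradient systems, where $J$ and $R$ are symmetric, they write saddle dynamics in terms of the reflection, and equation \eqref{riccati} below is due to them in that case. They prove stability by diagonalizing $J$ and $R$ simultaneously and computing a Hessian on the manifold of symmetric reflections. Also for gradient systems, Hu and Grazioli \cite{HG} use the orthogonal projector as a variable, and Shi, Zhang, Zheng and Zhu \cite{Shi} obtain nonlinear stability from energy estimates for it.

We add two observations. First, the equation for $R$ remains true for the non-gradient dynamics \eqref{GAD}, even without the normalization. Second, its linearization is $\dot S=NS+SN$, where $N$ is the very matrix that governs $\xb$. As a result we never differentiate $\alpha$ or $\beta$, choose a basis, or find the spectrum of the direction equations.

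\medskip\noindent
{\bf Proposition 1.}
Let $\Fb$ be $C^2$, let $(\xb_*,\vb_*,\wb_*)$ be normalized, and put $J_*=J(\xb_*)$.
\begin{enumerate}[(a)]
\item The triple is a fixed point of \eqref{GAD} if and only if, for some real $\lambda$,
\[
\Fb(\xb_*)=\mathbf 0,\qquad J_*\vb_*=\lambda\vb_*,\qquad J_*^T\wb_*=\lambda\wb_*.
\]
\item Such a fixed point is linearly stable in $\Real^{3n}$ if and only if $\lambda>0$ and the other $n-1$ eigenvalues of $J_*$ have negative real part, that is, if and only if $\xb_*$ is an index-1 saddle point of \eqref{flow} and $\lambda$ is its unstable eigenvalue.
\end{enumerate}

This contains the Proposition of \cite{EZ}. Its part (a) is the ``only if'' half of (a) above. Its part (b) follows by applying (a) and (b) above to each of the $n$ normalized pairs of right and left eigenvectors.

\medskip\noindent
{\bf Proof.}

(a) The reflection $R_*=I-2\vb_*\wb_*^T$ is invertible, so the right side of \eqref{GADx} vanishes exactly when $\Fb(\xb_*)=\mathbf 0$. If the right sides of \eqref{GADv} and \eqref{GADw} vanish, then $J_*\vb_*=\alpha\vb_*$ and $J_*^T\wb_*=\beta\wb_*$, and the first of these gives $\beta=2\alpha-\alpha=\alpha$. Conversely, eigenvectors for a common $\lambda$ give $\alpha=\beta=\lambda$, so both right sides vanish.

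(b) Put
\[
N=J_*-2\lambda\vb_*\wb_*^T=R_*J_*=J_*R_* .
\]
Then $N\vb_*=-\lambda\vb_*$, and $N=J_*$ on the hyperplane $\wb_*^\perp$, which is invariant under $J_*$ and complementary to $\vb_*$. So the eigenvalues of $N$ are those of $J_*$, with one copy of $\lambda$ changed to $-\lambda$. The condition in (b) therefore says that $N$ is stable.

The right side of \eqref{GADx} is a matrix function of $(\vb,\wb)$ applied to $\Fb(\xb)$, and $\Fb(\xb_*)=\mathbf 0$. Its linearization is thus $\delta\dot\xb=N\,\delta\xb$, which does not involve $\delta\vb$ or $\delta\wb$. Hence the fixed point is linearly stable if and only if $N$ is stable and every solution of the linearized system with $\delta\xb\equiv\mathbf 0$ tends to zero. We show that the first condition implies the second.

Let $P=\vb\wb^T$. Since $\alpha+\beta=2\wb^TJ\vb$, the product rule gives $\dot P=JP+PJ-2PJP$. For $R=I-2P$ this reads
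\begin{equation}\label{riccati}
\dot R=RJR-J .
\end{equation}
From \eqref{GADv} we also have $\frac{d}{dt}(\vb,\vb)=2\alpha\,\bigl(1-(\vb,\vb)\bigr)$. Neither identity uses the normalization, so both may be linearized in an arbitrary direction $(\delta\vb,\delta\wb)$. With $\delta\xb\equiv\mathbf 0$ we get
\begin{equation}\label{lin}
\delta\dot R=N\,\delta R+\delta R\,N,\qquad
\frac{d}{dt}(\vb_*,\delta\vb)=-2\lambda\,(\vb_*,\delta\vb),
\end{equation}
where $\delta R=-2(\delta\vb\,\wb_*^T+\vb_*\delta\wb^T)$. If $N$ is stable, then $\lambda>0$, and
\[
\delta R(t)=e^{tN}\,\delta R(0)\,e^{tN}\to0,\qquad (\vb_*,\delta\vb(t))\to0 .
\]
Multiplying $\delta R$ on the left by $\vb_*^T$ now shows that $\delta\wb\to\mathbf 0$. Multiplying it on the right by $\vb_*$ then shows that $\delta\vb\to\mathbf 0$. \hfill$\square$

\medskip
We add two remarks, neither of which is needed for the proof.

First, every index-1 saddle point does carry a stable fixed point of GAD. Its unstable eigenvalue $\lambda$ is simple, hence real. The corresponding eigenvectors satisfy $(\wb_*,\vb_*)\ne0$, since otherwise $\vb_*$ would lie in the range of $J_*-\lambda I$ and $\lambda$ would not be simple. They can therefore be normalized.

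Second, the list of eigenvalues obtained in \cite{EZ} can also be read off from \eqref{lin}. Let $A$ be the linearized dynamics of $(\delta\vb,\delta\wb)$ with $\delta\xb\equiv\mathbf 0$, and let $B=(N-\lambda I)\oplus(N^T-\lambda I)$. The map $(\delta\vb,\delta\wb)\mapsto\delta R$ intertwines both $A$ and $B$ with $S\mapsto NS+SN$. For $A$ this is \eqref{lin}, and for $B$ it follows from $N\vb_*=-\lambda\vb_*$ and $N^T\wb_*=-\lambda\wb_*$. The kernel of this map is the line through $(\vb_*,-\wb_*)$, so that line is invariant and $A=B$ modulo it. On the line both act as $-2\lambda$, in the case of $A$ by the second equation in \eqref{lin}. Thus $A$ and $B$ have the same characteristic polynomial. If $\lambda,\lambda_2,\dots,\lambda_n$ are the eigenvalues of $J_*$, those of the linearized GAD are therefore
\[
-\lambda,\ \lambda_2,\dots,\lambda_n\quad\text{(once each)},\qquad
-2\lambda,\ \lambda_2-\lambda,\dots,\lambda_n-\lambda\quad\text{(twice each)}.
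\]

\section{High index saddle points}

The heart of the proof does not depend on $R$ reversing only one direction. Let us take the matrix itself as the unknown and consider, on $\Real^n\times\Real^{n\times n}$,
\begin{equation}\label{matrix}
\dot\xb=R\,\Fb(\xb),\qquad \dot R=RJ(\xb)R-J(\xb).
\end{equation}
This is the non-symmetric counterpart of the system in \cite{Su}. It differs from the index-2 systems proposed in \cite{EZ}, about which we make no claim. The matrix $D=R^2-I$ satisfies the linear equation $\dot D=RJD+DJR$, so the condition $R^2=I$ is preserved. By continuity, the integer $\dim\ker(R+I)=(n-\operatorname{tr}R)/2$ is then preserved as well.

\medskip\noindent
{\bf Proposition 2.}
Let $\Fb$ be $C^2$, let $R_*^2=I$, and put $k=\dim\ker(R_*+I)$ and $J_*=J(\xb_*)$.
\begin{enumerate}[(a)]
\item $(\xb_*,R_*)$ is a fixed point of \eqref{matrix} if and only if $\Fb(\xb_*)=\mathbf 0$ and $R_*J_*=J_*R_*$.
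\item Such a fixed point is linearly stable if and only if $\xb_*$ is an index-$k$ saddle point with unstable subspace $\ker(R_*+I)$ and stable subspace $\ker(R_*-I)$.
\end{enumerate}

\noindent
{\bf Proof.}
Part (a) is immediate from $R_*^{-1}=R_*$. For (b), put $N=R_*J_*=J_*R_*$. The linearization is block triangular, with diagonal blocks $N$ and $S\mapsto NS+SN$. The second block generates the flow $S\mapsto e^{tN}Se^{tN}$, so the fixed point is linearly stable exactly when $N$ is stable. Finally, $\ker(R_*+I)$ and $\ker(R_*-I)$ are complementary and invariant under $J_*$, and $N$ equals $-J_*$ on the first and $J_*$ on the second. \hfill$\square$

\medskip
Real and complex unstable eigenvalues need no separate treatment here. The condition in (b) says that $-R_*$ is the matrix sign function of $J_*$, whose connection with Riccati equations is classical \cite{Roberts}.

\section{Examples}

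\subsection{Gradient systems}

Let $\Fb=-\nabla V$ with $V\in C^3$. The manifold $\{\wb=\vb,\ (\vb,\vb)=1\}$ is invariant under \eqref{GAD}, and the dynamics on it is the gradient form of GAD given in \cite{EZ}. Stability within this manifold obeys the same criterion as in Proposition 1. Sufficiency passes to the restriction, and necessity used only the equation $\delta\dot\xb=N\,\delta\xb$. At a stable fixed point, $N=-|\nabla^2V(\xb_*)|$ is the Hessian with each eigenvalue $\mu$ replaced by $-|\mu|$.

\subsection{A damped particle}

Consider the non-gradient system on $\Real^4$
\[
\dot{\mathbf q}=\mathbf p,\qquad \dot{\mathbf p}=-\nabla V(\mathbf q)-\gamma\mathbf p,\qquad
V(\mathbf q)=\tfrac14(q_1^2-1)^2+\tfrac12\mu q_2^2,
\]
with $\gamma,\mu>0$. The eigenvalues at the origin are the roots of $z^2+\gamma z-1$ and of $z^2+\gamma z+\mu$, so the origin is an index-1 saddle point. The last two roots are complex when $\gamma^2<4\mu$, and they form a Jordan block when $\gamma^2=4\mu$. In both cases the hypothesis of \cite{EZ} fails. Proposition 1 shows that the origin, with its normalized unstable eigenvectors, is a linearly stable fixed point of GAD for all $\gamma,\mu>0$.

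\section{Concluding remarks}

The linear stability of GAD is decided by the single $n\times n$ matrix $N=R_*J_*$. To first order, an error in the position evolves by $e^{tN}$, and with the position fixed, an error in the reflection evolves by $e^{tN}$ acting on both sides. Multiplying the right sides of \eqref{GADv} and \eqref{GADw} by a common positive constant only rescales time in \eqref{lin}, so Proposition 1 holds for every relaxation rate of the directions. All of these statements are local. Far from a saddle point GAD may fail to converge \cite{EZ,LO}, and the argument above says nothing about that regime.

\end{document}
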